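# MPCC: the feasible set near a strongly stable weakly nondegenerate S-stationary point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask what strong stability of a weakly nondegenerate S-stationary point implies for the topology of the feasible set of a mathematical programme with complementarity constraints (MPCC). Let $d$ be the number of variables minus the number of complementarity constraints. We prove that, near such a point, the feasible set cannot be separated by a closed subset of dimension at most $d-2$, and that it is a topological manifold if $d\le 2$. The manifold property survives small perturbations if $d\le 1$. Both bounds are sharp. The closed surfaces that occur as links of the feasible set at such points are exactly the connected orientable ones. If $d$ is unrestricted, every finitely presented group is the fundamental group of such a link.

**KEYWORDS** Mathematical programmes with complementarity constraints; S-stationarity; strong stability; weak nondegeneracy; topology of the feasible set

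## 1. Introduction

The subject of this paper is the mathematical programme with complementarity constraints (MPCC)

$$\min_{x\in M[r,s]} f(x) \tag{1}$$

with

$$M[r,s]=\{x\in\mathbb R^n\mid \min\{r_l(x),s_l(x)\}=0,\ l\in L\},$$

where $L=\{1,\dots,m\}$, $m\ge1$, and the functions $f,r_l,s_l$ are of class $\mathcal C^2$. We call $d=n-m$ the number of *degrees of freedom*. Applications and the various stationarity concepts are discussed in [1,2].

A stationary point is *strongly stable* in the sense of Kojima [3] if it persists, stays locally unique and moves only slightly under small $\mathcal C^2$ perturbations of the data. For MPCC, this property is characterized in [4,5] when the active gradients are linearly independent (MPCC-LICQ). Results without MPCC-LICQ are given in [6–8].

Our starting point is the work of Günzel, Hernández Escobar and Rückmann [8] on *weakly nondegenerate* S-stationary points. They show that strong stability of such a point amounts to three conditions: strong stability for the relaxed problem, a constraint qualification called M-MFCQ, and equality of the sets of S- and M-Lagrange vectors.

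For a standard nonlinear programme, strong stability has a well-known geometric consequence. It forces the Mangasarian–Fromovitz constraint qualification, under which the feasible set is locally a manifold with boundary [9]. This suggests the following question:

> Is $M[r,s]$ a manifold near a strongly stable weakly nondegenerate S-stationary point? If not, which singularities can it have?

To our knowledge, this question has not been considered. The closest results are due to Jongen, Rückmann and Shikhman [10], see also [11]. They introduce a Mangasarian–Fromovitz condition (MFC) for MPCC and prove that, under a strong version of it, the feasible set is a locally stable Lipschitz manifold. Their theory does not settle the question, since MFC can fail at the points considered here. Nor does M-MFCQ settle it, since it allows two surfaces that touch in a single point (Example 3.5). The additional information comes from the equality of the two sets of Lagrange vectors.

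We obtain three results on the feasible set near a strongly stable weakly nondegenerate S-stationary point:

- For every $d$, it cannot be separated by a closed subset of dimension at most $d-2$. This remains true after small $\mathcal C^1$ perturbations of the constraints (Theorem 3.3).
- For $d\le2$, it is a topological manifold. For $d\le1$, MFC holds and all nearby feasible sets are manifolds as well (Theorems 4.4 and 4.5). Neither bound can be raised.
- A closed surface occurs as its link if and only if it is connected and orientable (Theorem 5.3). With $d$ unrestricted, the link can have the homotopy groups of any connected finite complex up to any prescribed degree (Theorem 5.4).

Weak nondegeneracy is assumed throughout, as in the main results of [8]. We do not classify the links for fixed $d\ge4$. For a universality result of a different kind, concerning stationary point sets in parametric optimization, see [12].

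Section 2 fixes notation and reduces the hypothesis to a condition on the constraint Jacobian. Section 3 proves the connectedness theorem. Section 4 treats at most two degrees of freedom, and Section 5 constructs the singularities.

## 2. Preliminaries

Gradients are row vectors. Manifolds are topological and have no boundary. We write $F=(r,s)$ and call $\{l,m+l\}$ the $l$th *pair* of indices of $F$. An overline marks the unperturbed data and the point under consideration.

A vector $(\rho,\sigma)\in\mathbb R^{2m}$ is *M-signed* if, for every $l$, either $\rho_l,\sigma_l>0$ or $\rho_l\sigma_l=0$. It is *C-signed* if $\rho_l\sigma_l\ge0$ for every $l$. Both conditions define closed cones. An M-signed pair with positive sum is nonnegative, and an M-signed pair with sum zero vanishes.

At $x\in M[r,s]$, consider the system

$$\theta_0Df(x)=\sum_{l\in L}[\rho_lDr_l(x)+\sigma_lDs_l(x)],\qquad \rho_lr_l(x)=\sigma_ls_l(x)=0,\ l\in L. \tag{2}$$

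The index $l$ is *bi-active* if $r_l(x)=s_l(x)=0$. Let $\mathcal L^M(x)$ be the set of M-signed solutions of (2) with $\theta_0=1$. Let $\mathcal L^S(x)$ consist of those with $\rho_l,\sigma_l\ge0$ for all bi-active $l$. The point $x$ is *M-stationary* or *S-stationary* if the corresponding set is nonempty.

*M-MFCQ* holds at $x$ if (2) has no nonzero M-signed solution with $\theta_0=0$. In this case $\mathcal L^M(x)$ is bounded. *MFC* is the same condition with 'C-signed' in place of 'M-signed'.

**Definition 2.1 (cf. [3,8]):** An S-stationary point $\bar x$ is *weakly nondegenerate* if $(\rho_l,\sigma_l)\ne(0,0)$ for all bi-active $l$ and all $(\rho,\sigma)\in\mathcal L^S(\bar x)$. It is *strongly stable* if there is a closed ball $B$ around $\bar x$ with the following property: for each $\delta>0$, every problem whose data are sufficiently $\mathcal C^2$-close on $B$ to the given ones has exactly one S-stationary point in $B$, and this point is within distance $\delta$ of $\bar x$.

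The *relaxed problem* at $\bar x$ is the nonlinear programme with constraints $r,s\ge0$ in which, for each index that is not bi-active at $\bar x$, the active function is required to vanish. Strong stability of its Karush–Kuhn–Tucker points is defined in the same way.

**Theorem 2.2 ([8, Theorem 5.2]):** *A weakly nondegenerate S-stationary point $\bar x$ is strongly stable if and only if it is strongly stable for the relaxed problem, $\mathcal L^S(\bar x)=\mathcal L^M(\bar x)$, and M-MFCQ holds at $\bar x$.*

We now isolate the first-order content of this theorem. For $R\in\mathbb R^{2m\times n}$ with rows $R_l=a_l$ and $R_{m+l}=b_l$, put

$$Z(R)=\{x\in\mathbb R^n\mid\min\{a_lx,b_lx\}=0,\ l\in L\}.$$

**Definition 2.3:** The matrix $R$ is *admissible* if there is a row vector $c$ with the following properties.

(A1) The vector $c$ is a nonnegative combination of the rows of $R$.

(A2) If $\theta_0\ge0$, $(\rho,\sigma)$ is M-signed, $(\theta_0,\rho,\sigma)\ne0$ and

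$$\theta_0c=\sum_{l\in L}(\rho_la_l+\sigma_lb_l), \tag{3}$$

then $\theta_0>0$ and $\rho_l+\sigma_l>0$ for all $l\in L$.

Condition (A2) implies that $c\neq0$ and that $a_1,\dots,a_m$ are linearly independent. In particular, $d\ge0$.

If $l$ is not bi-active at $\bar x$, we may replace the inactive function of the pair by a copy of the active one. Near $\bar x$, this changes neither the feasible set nor the validity of MFC, and the same is true for all $\mathcal C^1$-close constraints. After doing so for every such $l$, we call the constraints *normalized*. They then satisfy $\bar F(\bar x)=0$.

**Lemma 2.4:**

(i) *At a strongly stable weakly nondegenerate S-stationary point, the Jacobian of the normalized constraints is admissible.*

(ii) *If $R$ and $c$ satisfy (A1) and (A2), then $0$ is a strongly stable weakly nondegenerate S-stationary point of $\min\{cx+\|x\|^2\mid x\in Z(R)\}$.*

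**Proof:** (i) Let $E$ be the set of indices that were not bi-active, so that $a_l=b_l$ for $l\in E$. By Theorem 2.2, $\mathcal L^M(\bar x)$ is bounded. Choose $K$ larger than the modulus of every component of its elements, and put $c=D\bar f(\bar x)+K\sum_{l\in E}a_l$. Any element of $\mathcal L^S(\bar x)$ yields (A1).

Take $(\theta_0,\rho,\sigma)$ as in (A2). For $l\in E$, assign the multiplier $\rho_l+\sigma_l-\theta_0K$ to the active function and zero to the inactive one. This gives an M-signed solution of (2) for the original problem. If $\theta_0=0$, it vanishes by M-MFCQ, and hence so does $(\rho,\sigma)$, which is excluded.

Thus we may scale to $\theta_0=1$, obtaining an element of $\mathcal L^M(\bar x)=\mathcal L^S(\bar x)$. Now $\rho_l+\sigma_l>0$ follows from weak nondegeneracy for $l\notin E$, and from the choice of $K$ for $l\in E$.

(ii) Condition (A1) gives S-stationarity. Condition (A2) gives M-MFCQ, weak nondegeneracy and $\mathcal L^M(0)=\mathcal L^S(0)$. The relaxed problem satisfies the Mangasarian–Fromovitz constraint qualification, and the Hessian of its Lagrange function is $2I$. Hence $0$ is strongly stable for it [3, Corollary 4.3 and Theorem 7.2], and Theorem 2.2 applies. ■

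**Lemma 2.5:** *Admissibility is preserved by small perturbations of $R$ and by appending zero columns.*

**Proof:** Write $c=\bar\theta^\top R$ with $\bar\theta\ge0$, and use $c'=\bar\theta^\top R'$ for $R'$ near $R$. The triples with $\theta_0\ge0$ and $(\rho,\sigma)$ M-signed that violate the conclusion of (A2) form a closed cone. None of its unit vectors solves (3). By compactness, this remains true for $(R',c')$. The second assertion is immediate. ■

Finally, we recall some topology, see [13, Chapter VIII] and [14, Chapter II]. Let $H_*$ denote singular homology and $H_c^*$ Čech cohomology with compact supports, both with integer coefficients. If $U\subset\mathbb R^n$ is open and $X$ is closed in $U$, duality gives

$$H_m(U,U\setminus X)\cong H_c^{d}(X), \tag{4}$$

naturally with respect to inclusions of open subsets of $U$. For closed $Y\subset X$ there is an exact sequence

$$H_c^{d-1}(Y)\to H_c^d(X\setminus Y)\to H_c^d(X)\to H_c^d(Y). \tag{5}$$

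Moreover, $H_c^j(Y)=0$ whenever $j$ exceeds the covering dimension $\dim Y$, where $\dim\emptyset=-\infty$. For a connected $d$-manifold, $H_c^d$ is $\mathbb Z$ in the orientable case and $\mathbb Z/2$ otherwise.

A nonempty compact space $\Sigma$ is a *link* of the feasible set at $\bar x$ if an open neighbourhood of $\bar x$ in that set is homeomorphic to the open cone over $\Sigma$, with $\bar x$ corresponding to the vertex.

## 3. Connectedness: a necessary condition for strong stability

In Sections 3 and 4, we assume that:

- The point $\bar x=0$ is a strongly stable weakly nondegenerate S-stationary point of the given problem.
- The mapping $\bar F=(\bar r,\bar s)$ denotes its normalized constraints.

The proofs use only that $\bar F(0)=0$ and that $R=D\bar F(0)$ is admissible. Hence they also apply to $Z(R)$ for any admissible $R$. We scale $c$ so that it is a convex combination of the rows of $R$.

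A *branch* is a set $C=\{j(1),\dots,j(m)\}$ with $j(l)\in\{l,m+l\}$. Let $Q=[0,1]^m$. The next lemma provides, for each branch, a cube whose boundary winds around the feasible set.

**Lemma 3.1:** *There exist $\gamma>0$ and, for every branch $C$, a continuous map $W_C\colon Q\to\mathbb R^n$ with $\|W_C\|\le1$ such that*

$$y_l=0\ \Longrightarrow\ a_lW_C(y)\ge\gamma,\quad b_lW_C(y)\ge\gamma, \tag{6}$$

$$y_l=1\ \Longrightarrow\ R_{j(l)}W_C(y)\le-\gamma,\quad cW_C(y)\le-\gamma. \tag{7}$$

**Proof:** For $N\subset L$, consider the inequalities

$$a_lw>0,\ b_lw>0\quad(l\notin N),\qquad R_{j(l)}w<0\quad(l\in N),$$

together with $cw<0$ if $N\ne\emptyset$. Suppose that they have no solution. Gordan's theorem then gives a nonzero M-signed solution of (3) with $\theta_0\ge0$. It satisfies $\rho_l+\sigma_l\le0$ for $l\in N$, and $\theta_0=0$ if $N=\emptyset$. This contradicts (A2).

Choose solutions $w_{C,N}$ of norm one, and let $\gamma$ be the smallest margin in these finitely many inequalities. Put

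$$W_C(y)=\sum_{N\subset L}\Big(\prod_{l\in N}y_l\prod_{l\notin N}(1-y_l)\Big)w_{C,N}.$$

This is a convex combination. For $y_l=0$ it involves only sets $N$ that omit $l$, and for $y_l=1$ only sets that contain $l$. ■

The last inequality in (7) does not depend on the branch. It allows us to deform any two of these cubes into each other while their boundaries stay infeasible.

**Lemma 3.2:** *For every sufficiently small open ball $U$ around $0$, there is a concentric open ball $V\subset U$ with the following property. If $F=(r,s)$ is sufficiently $\mathcal C^1$-close to $\bar F$ on $U$ and $X=M[r,s]\cap U$, then there is a class $\mu\in H_c^d(X)$ of infinite order which lies in the image of*

$$H_c^d(O)\to H_c^d(X)$$

*for every relatively open set $O\subset X$ that meets $V$.*

**Proof:** Put $\eta=\gamma/5$. Let $U$ have radius $2T$, where $T$ is so small that $\|D\bar F_j-R_j\|\le\eta/2$ on $U$ for all $j$. Consider any $F$ with $\|DF_j-R_j\|\le\eta$ on $U$ and $|F_j(0)|\le\eta T$. Let $V$ have radius $\delta\le T$ with $\delta\|R_j\|\le\eta T$ for all $j$. Then $|F_j|\le3\eta T$ on $V$. For $x\in V$, $\|w\|\le1$ and $0<t\le T$, we get

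$$|F_j(x+tw)-F_j(x)-tR_jw|\le\eta t, \tag{8}$$

$$|F_j(x+Tw)-TR_jw|\le4\eta T<\gamma T. \tag{9}$$

Firstly, let $x\in V$ and let $W$ be a convex combination of two maps $W_C$ and $W_{C'}$. If $y_l=0$, then $r_l$ and $s_l$ are both positive at $x+TW(y)$ by (6) and (9). If $y_l=1$, then $cW(y)\le-\gamma$ by (7). Hence $R_jW(y)\le-\gamma$ for some $j$, and $F_j(x+TW(y))<0$ by (9). Thus $x+TW$ maps $(Q,\partial Q)$ into $(U,U\setminus X)$.

By linear homotopy, all maps $x+TW_C$, with $x\in V$ and $C$ a branch, therefore define the same class

$$\mu\in H_m(U,U\setminus X).$$

Secondly, put $G=\min\{r,s\}$, taken componentwise. By (6), (7) and (9), the number $G_l(TW_C(y))$ is positive for $y_l=0$ and negative for $y_l=1$. As in the Poincaré–Miranda theorem, $G\circ TW_C$ is linearly homotopic to $y\mapsto(\tfrac12-y_l)_{l\in L}$ as a map from $(Q,\partial Q)$ to $(\mathbb R^m,\mathbb R^m\setminus\{0\})$. So $G_*\mu$ generates $H_m(\mathbb R^m,\mathbb R^m\setminus\{0\})\cong\mathbb Z$, and $\mu$ has infinite order.

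Finally, let $O=X\cap U'$ with $U'\subset U$ open, and let $x\in O\cap V$. Then $F(x)\ge0$, and there is a branch $C$ with $F_j(x)=0$ for $j\in C$. By (6)–(8), for every $t\in(0,T]$ the number $G_l(x+tW_C(y))$ is positive for $y_l=0$ and negative for $y_l=1$. Hence $x+tW_C$ represents $\mu$ for all these $t$. For small $t$ its image lies in $U'$, so $\mu$ comes from $H_m(U',U'\setminus X)$. Now apply (4). ■

The main result of this section is a local form of connectedness in codimension one, a property familiar from Hartshorne's theorem on complete intersections [15].

**Theorem 3.3:** *Let $U$, $V$ and $X$ be as in Lemma 3.2.*

(i) *Let $Y\subset X$ be closed with $\dim Y\le d-2$. If $X\setminus Y$ is the disjoint union of two relatively open sets $O_1$ and $O_2$, then at most one of them meets $V$.*

(ii) *If a relatively open set $O\subset X$ meets $V$ and is a connected manifold, then it has dimension $d$ and is orientable.*

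**Proof:** (i) Since $H_c^{d-1}(Y)=0$, the map

$$H_c^d(O_1)\oplus H_c^d(O_2)\to H_c^d(X)$$

is injective by (5). The images of the two summands therefore cannot both contain $\mu\ne0$.

(ii) Apply Lemma 3.2 to an open coordinate ball in $O\cap V$. Its group $H_c^d$ is nonzero, so its dimension is $d$. Applied to $O$ itself, the lemma shows that $H_c^d(O)$ has an element of infinite order. ■

**Corollary 3.4:** *Let $\Sigma$ be a link of $M[\bar r,\bar s]$ at $\bar x$. If $d\ge2$, then $\Sigma$ is connected. If $\Sigma$ is a closed manifold of positive dimension, then it is connected, orientable and of dimension $d-1$.*

**Proof:** Take $F=\bar F$ and choose $U$ so small that $X$ lies in the cone neighbourhood. Then $X\cap V$ contains $\Sigma\times(0,\tau)$ for some $\tau>0$. For the first assertion, use Theorem 3.3(i) with $Y=\{\bar x\}$. For the second, apply Theorem 3.3(ii) to the components of $\Sigma\times(0,\tau)$, and then use the first assertion. ■

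The next example, a variant of [8, Example 4.2], shows that M-MFCQ alone does not give these conclusions.

**Example 3.5:** Let $n=5$ and consider

$$\min\{x_1,x_2\}=\min\{x_3,x_4\}=\min\{x_5,\ x_1+x_2+x_3+x_4-x_5\}=0.$$

Up to a scalar, the only linear relation among the gradients has the pairs $(1,1)$, $(1,1)$, $(-1,-1)$. Hence M-MFCQ holds at $0$. However, $d=2$ and the feasible set consists of two surfaces that meet only at $0$. By Corollary 3.4, no objective function makes $0$ a strongly stable weakly nondegenerate S-stationary point.

## 4. At most two degrees of freedom

For $d=2$, MFC may fail at $\bar x$ (see Example 5.2). We first show that, for the linearized constraints, it can fail only there.

**Lemma 4.1:** *If $R$ is admissible and $d=2$, then the linear system defining $Z(R)$ satisfies MFC at every $v\in Z(R)\setminus\{0\}$.*

**Proof:** Suppose that MFC fails at $v$. Consider the index sets $J$ that meet every pair, consist of indices active at $v$, and contain the support of a nonzero C-signed vector $\alpha$ with $\alpha^\top R=0$. Choose a minimal such $J$, and call a pair *full* if it is contained in $J$. By minimality, no such $\alpha$ has a zero entry in a full pair.

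*Step 1: the structure of $J$.* Fix $\alpha$. By (A2), neither $\alpha$ nor $-\alpha$ is M-signed. Thus $\alpha$ is negative on some full pair and positive on another, and $|J|\ge m+2=n$.

Every linear relation $\alpha'$ among the rows indexed by $J$ is a multiple of $\alpha$. Indeed, let $\tau$ be the smallest ratio $\alpha_j'/\alpha_j$ over the indices in full pairs. Then $\alpha'-\tau\alpha$ is a C-signed relation with a zero entry in a full pair, so it vanishes.

The submatrix $R_J$ therefore has rank $|J|-1$. Since $R_Jv=0$, this rank is at most $n-1$. Consequently $|J|=n$, there are exactly two full pairs, and $\ker R_J=\mathbb Rv$.

Moreover, some index lies outside $J$. Otherwise $m=2$. Write $c=\bar\theta^\top R$ with $\bar\theta\ge0$, and choose $t\ge0$ so that the larger entry of $\bar\theta+t\alpha$ in the negative pair of $\alpha$ is zero. Then $\bar\theta+t\alpha$ is M-signed and violates (A2).

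*Step 2: general position.* By Lemma 2.5, we may perturb $R$ slightly. Replace $\alpha$ by a nearby vector whose support is exactly $J$, and restore $\alpha^\top R=0$ by solving for one row in a full pair. We still have $\ker R_J=\mathbb Rv$, and every proper subset of the rows of $R_J$ is now linearly independent.

Next, move the rows outside $J$ one at a time. Choose each so that $R_jv>0$ and so that it avoids the span of any $n-1$ rows already fixed. Afterwards, every set of at most $n$ rows, other than $J$, is linearly independent.

It follows that a point of $Z(R)$ with $n$ or more active indices lies in $\mathbb Rv$. Negative multiples of $v$ are infeasible, because $R_jv>0$ for $j\notin J$. Thus, at a feasible point outside the closed ray through $v$, at most $m+1$ rows are active, and they are independent. Near such a point, $Z(R)$ is a plane or a union of two half-planes with a common edge.

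Near $v$, use $R_J$ to identify $\mathbb R^n/\mathbb Rv$ with the hyperplane $\alpha^\perp\subset\mathbb R^J$. Feasibility requires that the coordinates outside the two full pairs vanish and that both full pairs are complementary. Since $\alpha$ is positive on one of these pairs and negative on the other, the solutions form exactly four rays.

The set $Z(R)$ is a union of faces of the pointed cone $\{x\mid Rx\ge0\}$. We have shown that it is the cone over a finite graph with one vertex of degree four and all other vertices of degree two.

*Step 3: the contradiction.* Such a graph contains a cycle as a proper subset. Let $\Gamma\subsetneq Z(R)$ be the cone over this cycle, and apply Lemma 3.2 to $X=Z(R)\cap U$.

Choose an open disc $O\subset\Gamma\cap V$ in the relative interior of a two-dimensional face. It is open in $X$, so $\mu$ comes from a nonzero element of $H_c^2(O)$. The composition

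$$H_c^2(O)\to H_c^2(X)\to H_c^2(\Gamma\cap U)$$

is induced by an inclusion of open discs and is an isomorphism. Hence the restriction of $\mu$ to $\Gamma\cap U$ is nonzero.

On the other hand, $X\setminus\Gamma$ is open in $X$ and meets $V$. So $\mu$ comes from $H_c^2(X\setminus\Gamma)$, and its restriction vanishes by (5). This is a contradiction. ■

To pass to nonlinear constraints, we need two auxiliary lemmas. We include their proofs because the manifold theorem in [10,11] assumes the strong version of MFC.

Let $G=\min\{r,s\}\colon\mathbb R^n\to\mathbb R^k$ with $r,s$ of class $\mathcal C^1$. Denote by $\mathcal D(x)$ the set of matrices whose $l$th row lies in the convex hull of the gradients of those functions $r_l,s_l$ that attain the minimum at $x$. This set is compact, convex and upper semicontinuous in $x$ and in the data. At a zero of $G$, MFC means that all its elements have rank $k$.

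The first lemma is a standard pseudo-gradient argument.

**Lemma 4.2:** *Let $G_t=\min\{r_t,s_t\}$, $t\in[0,1]$, where the values and Jacobians of $r_t,s_t$ are continuous in $(t,x)$. Let $K$ be a compact set of points $(t,x)$ at which $G_t(x)=0$ and MFC holds. Then there exist $\beta>0$ and a continuous map $(t,x)\mapsto\pi_t(x)$, defined on a neighbourhood of $K$, with*

$$G_t(\pi_t(x))=0,\qquad\|\pi_t(x)-x\|\le\|G_t(x)\|/\beta.$$

**Proof:** There are $\beta>0$ and an open neighbourhood $\mathcal O$ of $K$ on which $\|D^\top\xi\|\ge2\beta$ for all $D\in\mathcal D_t(x)$ and all unit vectors $\xi$. At a point of $\mathcal O$ with $G_t(x)\ne0$, take $\xi=G_t(x)/\|G_t(x)\|$. Convex separation gives a unit vector $e$ with $\xi^\top De\le-2\beta$ for all $D\in\mathcal D_t(x)$.

Upper semicontinuity and a partition of unity yield a locally Lipschitz field $e(t,x)$ on $\mathcal O\cap\{G\ne0\}$ with $\|e\|\le1$ and $\xi^\top De\le-\beta$. For fixed $t$, the function $\|G_t\|$ decreases at rate at least $\beta$ along its trajectories. The trajectory from $x$ therefore has lifetime and length at most $\|G_t(x)\|/\beta$. If $(t,x)$ is close to $K$, it stays in a compact subset of $\mathcal O$ and converges to a zero $\pi_t(x)$. At zeros, put $\pi_t(x)=x$.

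The estimate gives continuity at zeros. At any other point, follow the trajectory until $\|G_t\|$ is as small as desired. Continuous dependence controls nearby trajectories up to that time, and the estimate controls their remaining length. ■

The second lemma uses an ordering argument in the spirit of Eilenberg [16].

**Lemma 4.3:** *If $n=k+1$ and MFC holds at a zero $x^0$ of $G$, then $G^{-1}(0)$ is a one-dimensional manifold near $x^0$.*

**Proof:** Choose a compact convex neighbourhood $\mathcal D$ of $\mathcal D(x^0)$ consisting of matrices of rank $k$, and an open ball $B$ around $x^0$ on which $\mathcal D(x)\subset\mathcal D$. The cross product $\chi(D)$ of the rows of $D\in\mathcal D$ spans $\ker D$. The set

$$\mathcal U=\{\tau\chi(D)\mid\tau>0,\ D\in\mathcal D\}$$

is closed in $\mathbb R^n\setminus\{0\}$. It is disjoint from $-\mathcal U$: the matrices in $\mathcal D$ that annihilate a given $u\ne0$ form a convex set, on which $\langle\chi(D),u\rangle$ does not vanish.

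For distinct zeros $x,x'\in B$, the mean value theorem gives $D(x'-x)=0$ for some $D\in\mathcal D$. Define $\operatorname{sg}(x,x')=\pm1$ according to whether $x'-x\in\pm\mathcal U$. This function is continuous and antisymmetric. Hence two zeros cannot exchange places by a continuous motion within $G^{-1}(0)\cap B$ without meeting. In particular, this set contains neither a simple closed curve nor a simple triod (a copy of the letter Y).

Let $B'$ be a small closed ball around $x^0$, and take $\pi$ from Lemma 4.2. Then $A=\pi(B')\subset B$ is a Peano continuum and a neighbourhood of $x^0$ in $G^{-1}(0)$. A Peano continuum without simple triods is a point, an arc or a simple closed curve [17, Chapter VIII]. So $A$ is a point or an arc. It remains to show that $\operatorname{sg}(x^0,\cdot)$ takes both values on $A\setminus\{x^0\}$, for then $x^0$ is an interior point of an arc.

Mollify $G$ on an open ball slightly larger than $B'$. The Jacobians of the mollified maps lie in $\mathcal D$. Their level sets through $x^0$ are relatively closed smooth curves, on which $\operatorname{sg}$ is defined as above. The component through $x^0$ is therefore not a circle. Its two halves reach $\partial B'$ at points with opposite values of $\operatorname{sg}(x^0,\cdot)$. Letting the mollification parameter tend to zero, we obtain zeros of $G$ on $\partial B'$ with both signs. They belong to $A$, since $\pi$ fixes zeros. ■

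We can now prove the two main results of this section.

**Theorem 4.4:** *If $d\le1$, then MFC holds at $\bar x$. Moreover, there is an open neighbourhood $U$ of $\bar x$ such that $M[r,s]\cap U$ is a $d$-dimensional manifold for all $(r,s)$ sufficiently $\mathcal C^1$-close to $(\bar r,\bar s)$ on $U$.*

**Proof:** Append $2-d$ zero columns to $R$. The resulting matrix is admissible and has two degrees of freedom. All its rows are active at the last coordinate vector. By Lemma 4.1, the rows of $R$ admit no nonzero C-signed relation, which is MFC at $\bar x$.

MFC persists at nearby feasible points of nearby systems. For $d=1$, apply Lemma 4.3. For $d=0$, the mean value theorem shows that these points are isolated. ■

**Theorem 4.5:** *If $d=2$, then the intersection of $M[\bar r,\bar s]$ with a sufficiently small closed ball around $\bar x$ is homeomorphic to a closed disc, with $\bar x$ corresponding to the centre.*

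**Proof:** For $t\in(0,1]$, put

$$G_t(x)=\big(t^{-1}\min\{\bar r(tx),\bar s(tx)\},\ \|x\|^2-1\big)\in\mathbb R^{n-1},$$

and define $G_0$ using the linearized constraints. We regard the last component as the minimum of two equal functions. This family has the continuity required in Lemma 4.2. Let $\Lambda_t=G_t^{-1}(0)$. The set $\{(t,x)\mid x\in\Lambda_t\}$ is compact.

*Step 1: the sets $\Lambda_t$ are circles.* At $v\in\Lambda_0$, the first $m$ rows of any matrix in $\mathcal D_0(v)$ are independent by Lemma 4.1, and they annihilate $v$. The last row is $2v^\top$. Hence MFC holds on $\Lambda_0$ and, by compactness, on $\Lambda_t$ for all $t$ in some interval $[0,t_0]$. By Lemma 4.3, these sets are compact one-dimensional manifolds.

Applied to $Z(R)$, Theorem 3.3(ii) shows that $\Lambda_0$ is nonempty, and Corollary 3.4 shows that it is connected. Take $\pi_t$ from Lemma 4.2 with $K=\{0\}\times\Lambda_0$. After decreasing $t_0$, there is a connected open set $N$ such that $\pi$ is defined on $[0,t_0]\times N$ and $\Lambda_t\subset N$ for $t\le t_0$. Thus $\Lambda_t=\pi_t(N)$ is a circle.

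*Step 2: subarcs vary continuously.* Let $t_i\to t$ in $[0,t_0]$. Let $x_i,x_i'$ divide $\Lambda_{t_i}$ into closed arcs $A_i,A_i'$. Assume that $x_i\to x$ and $x_i'\to x'\ne x$, and that $A_i\to A$ and $A_i'\to A'$ in the Hausdorff metric. Then $A$ and $A'$ are subcontinua of $\Lambda_t$ containing $x$ and $x'$.

If $y\in A\cap A'$, choose $y_i\in A_i$ and $y_i'\in A_i'$ converging to $y$. The paths $\pi_{t_i}([y_i,y_i'])$ shrink to $y$, and each passes through $x_i$ or $x_i'$. Hence $A\cap A'=\{x,x'\}$. It follows that $A$ and $A'$ are exactly the two arcs of $\Lambda_t$ between $x$ and $x'$.

*Step 3: simultaneous parametrization.* We use a device of Whitney [18]. Choose three distinct points $p_1,p_2,p_3\in\Lambda_0$ and put $p_j(t)=\pi_t(p_j)$. Decrease $t_0$ so that these points remain distinct. Let $E_t$ be the arc of $\Lambda_t$ from $p_1(t)$ to $p_2(t)$ that avoids $p_3(t)$.

For $x\in E_t$, let $A_t(x)$ be the closed arc between $p_3(t)$ and $x$ that contains $p_1(t)$ and whose complementary closed arc contains $p_2(t)$. By Step 2, both $E_t$ and $A_t(x)$ depend continuously on their arguments. Therefore

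$$h(t,x)=-\int_{\|z\|=1}\operatorname{dist}(z,A_t(x))\,dz$$

is continuous on the compact set $\{(t,x)\mid t\le t_0,\ x\in E_t\}$. It increases strictly as $x$ runs from $p_1(t)$ to $p_2(t)$. Rescaling $h(t,\cdot)$ affinely to have range $[0,1]$, we obtain a homeomorphism of this set onto $[0,t_0]\times[0,1]$ that preserves $t$.

Treat the other two arcs in the same way and glue. This identifies $\{(t,x)\mid t\le t_0,\ x\in\Lambda_t\}$ with $[0,t_0]\times S^1$. The map $(t,x)\mapsto tx$ sends this cylinder onto $M[\bar r,\bar s]\cap\{\|x\|\le t_0\}$. It collapses the circle $t=0$ to $\bar x$ and is otherwise injective, which proves the assertion. ■

## 5. Singularities at strongly stable points

In this section, we show that the preceding results are sharp. By Lemma 2.4(ii), it suffices to construct admissible matrices. All examples come from the next lemma.

**Lemma 5.1:** *Let $\mathcal A_1,\mathcal A_2$ be finite lists of linear forms on $\mathbb R^p$, each of length at least two, and let $c$ be a nonnegative combination of these forms. Assume the following.*

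(B1) *All forms in both lists are positive at some $w^0$.*

(B2) *For each form $\ell$ in either list, there is a vector $w$ with $\ell(w)<0$ and $c(w)<0$ at which all forms of the other list are nonnegative.*

*Then there is an admissible matrix $R$ with $d=p-2$ such that a coordinate projection maps $Z(R)$ homeomorphically onto*

$$Z=\Big\{x\in\mathbb R^p\ \Big|\ \min_{\ell\in\mathcal A_1}\ell(x)=\min_{\ell\in\mathcal A_2}\ell(x)=0\Big\}.$$

*Adding constants to the forms corresponds to adding the same constants to some of the constraint functions.*

**Proof:** For a list $\ell_1,\dots,\ell_k$, introduce variables $u_2,\dots,u_{k-1}$, put $u_1=\ell_1(x)$ and $u_k=0$, and impose

$$\min\{u_{j-1}-u_j,\ \ell_j(x)-u_j\}=0,\qquad j=2,\dots,k. \tag{10}$$

These constraints say that $u_j=\min\{\ell_1(x),\dots,\ell_j(x)\}$. Let $R$ be the matrix of (10) for both lists. Only its admissibility needs proof.

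For $\varepsilon\ge0$, put $c^\varepsilon=c+\varepsilon\sum(\ell_j-u_j)$, where the sum runs over all pairs of both lists. Each $\ell_j$ is a telescoping sum of constraint functions, so $c^\varepsilon$ satisfies (A1).

Consider a nonzero M-signed solution of (3) for $c^\varepsilon$ with $\theta_0\ge0$. For each list, comparing the coefficients of $u_j$ gives

$$\rho_j+\sigma_j=\rho_{j+1}+\varepsilon\theta_0,\qquad j=2,\dots,k-1. \tag{11}$$

Firstly, let $\varepsilon=0$. Put $\lambda_1=\rho_2$ and $\lambda_j=\sigma_j$ for $j\ge2$. Then $\rho_j=\lambda_1+\dots+\lambda_{j-1}$, and the list contributes $\sum_j\lambda_j\ell_j$ to (3).

By induction on $j$, the vector $(\lambda_1,\dots,\lambda_j)$ is nonnegative or has only one nonzero entry. Indeed, if $\rho_j=0$, the induction hypothesis shows that all earlier entries vanish. If $\lambda_j=0$, nothing changes. Otherwise $\rho_j,\lambda_j>0$, and all entries are nonnegative.

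Hence each list either has $\lambda\ge0$ and $\lambda\ne0$, in which case we call it *positive*, or contributes $-\nu\ell$ for one of its forms $\ell$ and some $\nu\ge0$. Note that $c(w^0)>0$, since $c\ne0$ by (B2).

- If neither list is positive, evaluating (3) at $w^0$ shows that the whole solution vanishes, which is excluded.
- If exactly one list is positive, take $w$ from (B2) for the form $\ell$ of the other. At $w+\tau w^0$ with small $\tau>0$, the left side of (3) is nonpositive and the right side is positive, which is impossible.

So both lists are positive. Then $\rho_k+\sigma_k>0$ for the last pair of each list, and evaluation at $w^0$ gives $\theta_0>0$.

Secondly, the compactness argument of Lemma 2.5 shows that these three strict inequalities hold for all such solutions when $\varepsilon>0$ is small. If $\rho_{j+1}+\sigma_{j+1}>0$, then $\rho_{j+1}\ge0$, and (11) gives $\rho_j+\sigma_j>0$. Downward induction proves (A2). ■

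The first application shows that Theorem 4.4 fails for $d=2$.

**Example 5.2:** In the variables $(x_1,x_2,x_3,z)$, let

$$\mathcal A_1=(z-x_1,\ z+x_1,\ z-x_3),\qquad\mathcal A_2=(z-x_2,\ z+x_2,\ z-4x_1+x_3),$$

$$c=\tfrac32(z-x_3)+\tfrac12(z-4x_1+x_3)=2z-2x_1-x_3.$$

Condition (B1) holds with $w^0=(0,0,0,1)$. In (B2), the vectors $(\pm1,0,4,0)$ serve for $\mathcal A_1$, and the vectors $(1,\pm2,1,1)$ serve for $\mathcal A_2$. We obtain a strongly stable weakly nondegenerate S-stationary point with $n=6$ and $m=4$. By Theorem 4.5, the feasible set is a surface near this point.

Now add an arbitrarily small $\delta>0$ to the third form of each list. Near the origin, the perturbed feasible set is described by

$$z=|x_1|=|x_2|,\qquad x_3\text{ arbitrary}.$$

It consists of four half-planes with a common edge and is not a manifold.

MFC fails at the origin of the unperturbed problem. Indeed, the pairs $(1,1),(2,0)$ for the first list and $(-1,-1),(-2,0)$ for the second form a C-signed relation among the constraints (10).

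For $d=3$, the unperturbed feasible set can itself be singular.

**Theorem 5.3:** *For a closed surface $\Sigma$, the following conditions are equivalent.*

(i) *$\Sigma$ is a link of the feasible set of some MPCC at a strongly stable weakly nondegenerate S-stationary point.*

(ii) *$\Sigma$ is connected and orientable.*

*In (i), necessarily $d=3$, and the constraints can be chosen linear and the objective strongly convex quadratic. Moreover, for every $d\ge3$ there is a point of this kind at which the feasible set is not a manifold.*

**Proof:** (i) $\Longrightarrow$ (ii). This follows from Corollary 3.4, which also gives $d=3$.

(ii) $\Longrightarrow$ (i). The sphere is obtained from the single constraint $\min\{x_1,x_2\}=0$ in $\mathbb R^4$ with $c=x_1+x_2$.

For genus $k-1\ge1$, let $e_j\in\mathbb R^2$ be the unit vector with angle $j\pi/k$, $j=1,\dots,2k$. In the variables $(x,y_1,y_2,z)\in\mathbb R^5$, put

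$$\mathcal A_1=\{z-\langle e_j,x\rangle\pm y_1\mid j\text{ odd}\},\qquad\mathcal A_2=\{z-\langle e_j,x\rangle\pm y_2\mid j\text{ even}\},$$

and $c=2z-\langle e_1+e_2,x\rangle$. This is a nonnegative combination of the forms, and (B1) holds on the positive $z$-axis.

For a form in $\mathcal A_2$, take $x=e_2$, $z=\cos(\pi/k)$ and $y_1=0$. All forms of $\mathcal A_1$ are then nonnegative, and $c=\cos(\pi/k)-1<0$. A suitable $y_2$ makes the given form negative. The argument for $\mathcal A_1$ is symmetric. So (B2) holds, and Lemmas 5.1 and 2.4(ii) apply.

Every nonzero point of $Z$ has $z>0$. The section $z=1$ is therefore a link. It is given by

$$|y_1|=1-\max_{j\text{ odd}}\langle e_j,x\rangle,\qquad|y_2|=1-\max_{j\text{ even}}\langle e_j,x\rangle.$$

Here $x$ ranges over a regular $2k$-gon, and $y_1$ and $y_2$ vanish on alternate edges. The section consists of four copies of the polygon, one for each choice of signs of $y_1,y_2$. Such gluings by reflection are familiar from intersections of quadrics [19].

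Two copies meet along each edge, and four meet cyclically at each vertex. Hence the section is a closed surface with Euler characteristic $2k-4k+4=4-2k$. It is connected and orientable by the first implication, so its genus is $k-1$.

Finally, for $d\ge3$ append $d-3$ free variables to the example with $k=2$. The feasible set is the product of $\mathbb R^{d-3}$ and the cone over a torus. Its local homology at the origin in degree $d-1$ is $\mathbb Z^2$, so it is not a manifold there. ■

The last result shows that, when $d$ is unrestricted, connectedness is the only restriction on the homotopy type of a polyhedral link in a fixed range of degrees.

**Theorem 5.4:** *Let $K$ be a connected finite simplicial complex and let $q\ge1$. There is an MPCC with linear constraints and a strongly convex quadratic objective that has a strongly stable weakly nondegenerate S-stationary point with the following property: a link $\Lambda$ of the feasible set at this point admits a map $\Lambda\to|K|$ inducing isomorphisms on $\pi_j$ for all $j\le q$. In particular, every finitely presented group occurs as $\pi_1(\Lambda)$.*

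**Proof:** Let the vertices be $1,\dots,N$. We may assume that $1$ is adjacent to every other vertex. Indeed, if $j$ is not adjacent to $1$ but is adjacent to a neighbour $i$ of $1$, adding the edge $\{1,j\}$ and the triangle $\{1,i,j\}$ preserves the homotopy type. If the resulting complex is a full simplex, replace it by a path with two edges and middle vertex $1$. Thus $K$ has nonfaces $S\subset\{1,\dots,N\}$.

Let $k=q+2$. For $x\in\mathbb R^N$ and $y\in\mathbb R^k$, put

$$\ell_S(x)=\sum_{i\in S}x_i-\frac1{2N}\sum_{i=1}^Nx_i,\qquad\varphi(x)=\min_{S\notin K}\ell_S(x),$$

$$\mathcal A_1=\{x_1,\dots,x_N\},\qquad\mathcal A_2=\{\ell_S(x)-\langle\zeta,y\rangle\mid S\notin K,\ \zeta\in\{\pm1\}^k\}.$$

Fix a nonface $S_0$ and let $c=x_1+\kappa(\ell_{S_0}(x)-y_1)$ with small $\kappa>0$. Averaging over the vectors $\zeta$ with $\zeta_1=1$ shows that $c$ is a nonnegative combination of the forms. Condition (B1) holds at $x=(1,\dots,1)$, $y=0$.

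For a face $T\in K$, let $x^T$ be the indicator vector of its complement. No nonface is contained in $T$, so

$$\varphi(x^T)\ge\tfrac12. \tag{12}$$

To verify (B2) for the form $x_i$, start from $x^T$ with $T=\{1,i\}$, make the coordinates in $T$ slightly negative, and take $y=0$. The forms of $\mathcal A_2$ remain positive by (12), and $c<0$ if $\kappa$ is small. One $\kappa$ serves for all $i$.

For the form $\ell_S-\langle\zeta,y\rangle$, take $x=0$ and $y=(1,2\zeta_2,0,\dots,0)$. The form has the value $-\zeta_1-2<0$, and $c=-\kappa<0$. Thus Lemmas 5.1 and 2.4(ii) apply.

The section of $Z$ by $\sum_ix_i=1$ is the link

$$\Lambda=\{(x,y)\mid x\in P,\ \|y\|_1=\varphi(x)\},$$

where $P$ is the union of the convex polytopes

$$P_i=\Big\{x\ge0\ \Big|\ \sum_jx_j=1,\ x_i=0,\ \varphi(x)\ge0\Big\},\qquad i=1,\dots,N.$$

If $T\in K$, then $\bigcap_{i\in T}P_i$ is nonempty by (12). If $T\notin K$, it is empty, since $\ell_T$ would equal $-1/(2N)$ on it. The nerve of this cover is therefore $K$, and the nerve theorem [20] gives $P\simeq|K|$.

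The set $E=\{(x,y)\mid x\in P,\ \|y\|_1\le\varphi(x)\}$ deformation retracts onto $P\times\{0\}$. Triangulate $P$ so that $\varphi$ is affine on each simplex. The parts of $E$ over these simplices, together with their faces, form a polytopal complex with $\Lambda$ as a subcomplex. In the relative interior of a face outside $\Lambda$ we have $\|y\|_1<\varphi(x)$, so such a face has dimension at least $k$. By cellular approximation, the inclusion $\Lambda\subset E\simeq|K|$ induces isomorphisms on $\pi_j$ for $j\le k-2=q$. ■
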